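\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.15in,right=1.15in,top=1in,bottom=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Weighted Fekete points on hyperbolic crosses]{Weighted approximate Fekete points on hyperbolic crosses: the greedy determinant is asymptotically optimal}
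\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exponential rate of the largest Christoffel-weighted Vandermonde determinant for hyperbolic cross polynomial spaces. The number of variables $d\ge2$ is fixed, and the density on $[-1,1]^d$ is a product of factors that are positive and continuous in $(-1,1)$. If the space has dimension $N$, the largest squared determinant is $e^{-N+o(N)}$. Every run of the greedy algorithm of Guo, Narayan, Yan and Zhou attains this rate, so greedy and global maximization agree up to a factor $e^{o(N)}$. More generally, for $M\sim\beta N$ arbitrary nodes and nonnegative weights, $\beta\ge 1$, the best ratio of the geometric to the arithmetic mean of the eigenvalues of the least-squares Gram matrix tends to $e^{-1}(1-1/\beta)^{1-\beta}$. This is the value for a Gaussian random matrix. We also prove that the condition number tends to infinity for every choice of $(1+o(1))N$ nodes and weights.
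\end{abstract}

\maketitle

\section{Introduction}

Polynomial surrogates for a function of several parameters are often computed by weighted least squares from point evaluations. Evaluations are expensive, so one would like their number $M$ to be close to the dimension $N$ of the polynomial space. The placement of the nodes then decides whether the linear system is usable.

Guo, Narayan, Yan and Zhou \cite{GNYZ} proposed to normalize each row of the orthonormal Vandermonde matrix by the Christoffel function, and to select nodes one at a time so as to maximize the volume spanned by the rows. They called the result Christoffel-weighted approximate Fekete points (CFP). A square matrix with unit rows has determinant at most $1$ in modulus, with equality exactly when its condition number is $1$. It is shown in \cite{GNYZ} that if such a perfect configuration exists, then some run of the greedy algorithm finds it, and that perfect configurations always exist in one variable.

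In several variables this leaves three questions. How large can the determinant be? How close does the greedy algorithm come when there is no perfect configuration? Is the oversampling used in the experiments of \cite{GNYZ} necessary?

We answer these questions asymptotically for hyperbolic crosses, one of the two families of spaces tested in \cite{GNYZ}. We fix $d\ge 2$ and a product density on $[-1,1]^d$ whose factors are positive and continuous in $(-1,1)$. This includes the uniform density and all Jacobi densities. As $N\to\infty$, the following hold.
\begin{itemize}
\item The largest squared determinant is $e^{-N+o(N)}$. The lower bound $N!/N^N$ holds for every polynomial space, so hyperbolic crosses have the smallest possible rate.
\item Every run of the greedy algorithm, from every starting point, is within a factor $e^{o(N)}$ of the global maximum. Its $j$th squared pivot is $1-j/N+o(1)$, uniformly in $j$.
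\item At every fixed oversampling ratio, the optimal determinant over all nodes and all normalized weights has the exponential rate given by the Marchenko--Pastur law.
\item With $(1+\eps)N$ nodes, $0<\eps<1$, the condition number is asymptotically at least $c_d(\log\frac1\eps)^{1/4}$, whatever the nodes and weights. In particular, uniformly well-conditioned interpolation is impossible.
\end{itemize}
The lower bounds on determinants are elementary. The work is in the upper bounds, which have to hold for lattices, sparse grids, digital nets and every other configuration.

Section \ref{sec:formulation} sets up the problem and Section \ref{sec:results} states the results. Section \ref{sec:structure} describes the multiscale structure behind them. Proofs are in the appendices.

\subsection{Historical discussion}
Approximate Fekete points were introduced in \cite{SV}. For total degree spaces, those selected from weakly admissible meshes have the same limiting distribution as true Fekete points \cite{BCLSV,BBW}. That result only needs the greedy determinant to be within a factor such as $N!$ of the maximum. For general matrices the greedy volume can be exponentially smaller than the maximum \cite{CM}. The quantity $N!/N^N$ and its analogue for $M>N$ are standard lower bounds in determinant maximization and D-optimal design \cite{Nikolov,SX}. They need not be sharp for polynomials. The weighted determinant equals $1$ for tensor-product spaces on Gauss grids, and for total degree spaces on the square with the Chebyshev density of the second kind \cite{MP}.

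For any polynomial space, $O(N\log N)$ independent weighted samples give a bounded condition number with high probability \cite{CoMi}. The method of Batson, Spielman and Srivastava \cite{BSS} does so with $\lceil\beta N\rceil$ nodes for every $\beta>1$; see also \cite{CD}. Lower bounds for specially constructed spaces are given in \cite{Bartel}.

For total degree and other convex index sets, Huang \cite{Huang1} recently reduced stable sampling with $(1+o(1))N$ nodes to the existence of exponential Riesz bases on local spectral bodies. Such bases do not exist on balls \cite{OC,Wan}, and \cite{Huang2} quantifies the resulting gap. Hyperbolic crosses are not covered by this theory, since their indices are spread over an unbounded number of scales.

For trigonometric hyperbolic crosses, the Fourier matrix on the sparse grid is ill-conditioned \cite{KK}, and exactly orthogonal columns require almost quadratically many nodes \cite{KKP}. Lower bounds are also known for discretization of the uniform norm; see the survey \cite{DKT}. We are not aware of an earlier sharp determinant bound for hyperbolic crosses, or of a proof that the $L^2$ condition number diverges for all interpolation nodes.

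Several of our tools are borrowed. Comparing a frequency set with its translates is the idea behind the obstructions in \cite{KNO,OC,Wan}. The localization by traces in Appendix \ref{app:cells} follows Landau \cite{Landau}. Appendix \ref{app:matrix} uses the familiar stopping-time test function for capacity on a tree, and an energy increment argument as in regularity lemmas.

\section{Problem formulation}\label{sec:formulation}

\subsection{Notation}
Throughout the paper $d\ge2$ is fixed, $\Gamma=[-1,1]^d$, and
\begin{equation}\label{eq:rho}
\rho(y)=\prod_{i=1}^d\rho_i(y^i),\qquad y=(y^1,\dots,y^d),
\end{equation}
where each $\rho_i$ is a probability density on $[-1,1]$ that is positive and continuous in $(-1,1)$. Let $\varphi^i_m$ be the orthonormal polynomial of degree $m$ for $\rho_i$, and put $\psi_\alpha(y)=\prod_i\varphi^i_{\alpha_i}(y^i)$. The hyperbolic cross and its size are
\[
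\Lambda=\Lambda_n=\Big\{\alpha\in\N_0^d:\ \prod_{i=1}^d(\alpha_i+1)\le n\Big\},\qquad
N=\#\Lambda_n\sim\frac{n(\log n)^{d-1}}{(d-1)!}.
\]
Asymptotic notation refers to $n\to\infty$. As in \cite{GNYZ}, we write $K_\Lambda=\sum_{\alpha\in\Lambda}\psi_\alpha^2$. The space $P$ is spanned by the $\psi_\alpha$ with $\alpha\in\Lambda$, and $Q=P/\sqrt{K_\Lambda}$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $z$ for $z$ times the identity matrix, and $\preceq$ for the semidefinite order.

\subsection{Discrete least-squares problems}
A \emph{design} consists of nodes $y_1,\dots,y_M\in\R^d$ and weights $w_1,\dots,w_M\ge0$. Nodes may coincide or lie outside $\Gamma$. The matrix of the weighted least-squares problem is the \emph{design matrix}
\[
V=\big(\sqrt{w_a}\,\psi_\alpha(y_a)\big)_{1\le a\le M,\ \alpha\in\Lambda}\in\R^{M\times N}.
\]
For $A_M=\{y_1,\dots,y_M\}$, the matrices $V(A_M,P)$ and $V(A_M,Q)$ correspond to $w_a=1$ and to $w_a=1/K_\Lambda(y_a)$, respectively.

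If $M\ge N$ and $V\ne0$, we measure a design by its condition number and by its efficiency,
\[
\kappa(V)=\frac{\sigma_1(V)}{\sigma_N(V)},\qquad
\operatorname{eff}(V)=\frac{\det(V^TV)^{1/N}}{\frac1N\tr(V^TV)},
\]
where $\sigma_j$ are the singular values. Both equal $1$ exactly when the discrete norm on $P$ is a multiple of the $L^2_\rho$ norm.

\section{An asymptotically optimal sampling strategy}\label{sec:results}

All statements in this section concern $\Lambda_n$, with $d\ge2$ and $\rho$ as in \eqref{eq:rho}.

\subsection{Weighted greedy designs}
The CFP algorithm starts from any $y_1\in\Gamma$ and chooses
\begin{equation}\label{eq:greedy}
y_{j+1}\in\argmax_{y\in\Gamma}\ \det\big(V(A_j\cup\{y\},Q)\,V(A_j\cup\{y\},Q)^T\big),\qquad 1\le j<N.
\end{equation}
Ties are broken arbitrarily, and the output is denoted by $A_N^{F*}$. The $j$th \emph{pivot} $r_j$ is the distance from the $j$th row to the span of the earlier rows. It is the modulus of the $j$th diagonal entry in the pivoted $QR$ factorization.

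\begin{theorem}\label{thm:greedy}
We have
\[
\sup_{A_N\subset\R^d}|\det V(A_N,Q)|^2=e^{-N+o(N)} .
\]
Uniformly over all starting points and all choices in \eqref{eq:greedy},
\[
|\det V(A_N^{F*},Q)|^2=e^{-N+o(N)},\qquad
\max_{1\le j\le N}\Big|r_j^2-\Big(1-\frac jN\Big)\Big|\longrightarrow0 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:det}. \end{proof}

In practice the maximum in \eqref{eq:greedy} is taken over a finite candidate set. The proof shows that the greedy determinant has the same rate if the candidates support a design with condition number $1+o(1)$.

For the Chebyshev density we also obtain the asymptotics of the classical, unweighted Fekete problem.

\begin{corollary}\label{cor:cheb}
If $\rho$ is the product Chebyshev density of the first kind, then
\[
\max_{A_N\subset\Gamma}|\det V(A_N,P)|^2=N!\,e^{o(N)} .
\]
The same asymptotic formula holds for every output of \eqref{eq:greedy} with $P$ in place of $Q$.
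\end{corollary}
\begin{proof} See Appendix \ref{app:det}. \end{proof}

\subsection{Determinants of arbitrary designs}
Our upper bounds on determinants all come from one inequality. Put $h(t)=t-1-\log t\ge0$.

\begin{theorem}\label{thm:main}
Fix $\beta\ge1$, $z>0$ and $0<t\le1$. Uniformly over all designs with $M\le\beta N$ and $\|V\|_F^2\le\beta N$,
\begin{equation}\label{eq:main}
\log\det(z+VV^T)\le M\log\Big(z+\frac{t\|V\|_F^2}{M}\Big)+Nh(t)+o(N).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:det}. \end{proof}

For $t=1$ this is the inequality between the arithmetic and geometric means, which holds for every matrix. Minimizing the right-hand side over $t$ gives the known asymptotic value of the left-hand side for a matrix with independent, identically distributed centered Gaussian entries and the same Frobenius norm \cite{VS}.

\begin{theorem}\label{thm:eff}
If $M\ge N$ and $M/N\to\beta\in[1,\infty)$, then
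\[
\lim_{n\to\infty}\ \sup_{V}\ \operatorname{eff}(V)=\exp\int_0^1\log\Big(1-\frac u\beta\Big)du
=\frac1e\Big(1-\frac1\beta\Big)^{1-\beta},
\]
where the supremum is over all designs with $M$ nodes, and $0^0=1$. The limit is unchanged if the nodes are restricted to $\Gamma$ and the weights to $1/K_\Lambda(y_a)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:det}. \end{proof}

At the ratio $\beta=1.05$ used in \cite{GNYZ}, the limit is approximately $0.428$.

\subsection{Stability and conditioning}
Let $\kappa_n(\beta)$ be the infimum of $\kappa(V)$ over all designs with $\lceil\beta N\rceil$ nodes.

\begin{theorem}\label{thm:cond}
There is $c_d>0$ such that
\[
\liminf_{n\to\infty}\kappa_n(1+\eps)\ge c_d\Big(\log\frac1\eps\Big)^{1/4},\qquad 0<\eps<1 .
\]
Hence $\kappa(V)\to\infty$ for every sequence of designs with $N\le M=(1+o(1))N$. Moreover, $\liminf_n\kappa_n(\beta)\ge e^{1/\sqrt\beta}$ for every $\beta\ge1$.
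\end{theorem}
\begin{proof} See Appendix \ref{app:cond}. \end{proof}

Applying \cite[Theorem 3.1]{BSS} to a tensor Gauss rule gives $\kappa_n(\beta)\le(\sqrt\beta+1)/(\sqrt\beta-1)$ for $\beta>1$. For $\beta\ge2$ and large $n$, the quantity $\log\kappa_n(\beta)$ therefore has exact order $\beta^{-1/2}$. Near $\beta=1$ the two bounds do not match.

Our proofs give no useful rate for the $o(N)$ terms, and they do not cover the Gaussian density. For $M>N$ we do not claim that the enriched greedy procedure of \cite{GNYZ} attains the limit in Theorem \ref{thm:eff}.

\section{Multiscale structure of the design matrix}\label{sec:structure}

\subsection{Blocks and cells}
Let $L$ be a large power of $2$, independent of $n$, and put
\[
\mu=L^{1-d},\qquad \cH=\Big\{k\in\Z^d:\sum_ik_i=L\Big\},\qquad \cK=\{k\in\cH:\ k_i\ge d\text{ for all }i\}.
\]
For $k\in\cK$ define the \emph{block}
\[
\Lambda(k)=\{\alpha\in\Lambda_n:\ n^{k_i/L}\le\alpha_i+1<n^{(k_i+1)/L}\text{ for }1\le i<d\}.
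\]
The blocks are disjoint. Summing over $\alpha_d$ first, and then counting $\cK$, gives
\begin{equation}\label{eq:count}
\#\Lambda(k)=(1+o(1))(d-1)!\,\mu N,\qquad (d-1)!\,\mu\,\#\cK=1-O(1/L).
\end{equation}
We write $V_k$ for the submatrix of $V$ with columns in $\Lambda(k)$, and $k^+=k+(d+2)\one$, where $\one=(1,\dots,1)$.

A \emph{cell system} on $\{1,\dots,M\}$ consists, for each $i\le d$, of a sequence of partitions indexed by $r\in\Z$, each refining the previous one. Let $p_i(a,b)\in\Z\cup\{\pm\infty\}$ be the supremum of the $r$ for which $a$ and $b$ lie in the same part of the $r$th partition in direction $i$. For $p\in\Z^d$ we write $a\sim_pb$ if $p\le p(a,b)$ coordinatewise. The equivalence classes are the \emph{$p$-cells}.

For an $M\times M$ matrix, the operator $\cE_p$ sets to zero the entries with $a\not\sim_pb$, and the operator $E_r$ sets to zero those with $p_1(a,b)<r$. Both are averages of conjugations by diagonal sign matrices. Thus they preserve positivity and trace, do not increase any of our three norms, and do not decrease the determinant of a positive definite matrix. The matrices fixed by $E_r$ form an algebra containing the diagonal matrices. For $B$ in this algebra, $\tr(BX)=\tr(B\,E_rX)$. Also $E_rE_{r'}=E_{\max(r,r')}$.

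\begin{lemma}\label{lem:cells}
Fix $L$, and let $V$ be a sequence of design matrices with $\|V\|_F^2=O(N)$. One can set some rows to zero so that the resulting matrix $V^\circ$ satisfies $\|V-V^\circ\|_1=o(N)$ and has the following property. There are a cell system and numbers $\omega_a\ge0$ such that, for $k\in\cK$ and uniformly in $a,b$:
\begin{enumerate}
\item row $a$ of $V_k^\circ$ is $\sqrt{\mu\omega_a}\,v_{k,a}$, where $\|v_{k,a}\|=1+o(1)$;
\item $\|v_{k,a}-v_{k,b}\|=o(1)$ whenever $a\sim_{k^+}b$;
\item $\|V_k^\circ V_k^{\circ T}-\cE_k(V_k^\circ V_k^{\circ T})\|_1=o(N)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:cells}. \end{proof}

\subsection{A determinant inequality}
The next result is a statement about matrices only.

\begin{proposition}\label{prop:matrix}
Given $\beta\ge1$, $z>0$, $0<t\le1$ and $\eta>0$, the following holds for every sufficiently large power of two $L$. Let $N\ge1$ and $M\le\beta N$, fix a cell system, and let $\omega_a\ge0$ satisfy $\sum_a\omega_a\le\beta N$. For $k\in\cK$ let $S_k\succeq0$ satisfy
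\[
S_k(a,b)=0\ \text{ unless }a\sim_kb,\qquad S_k(a,b)=1\ \text{ if }a\sim_{k^+}b .
\]
Put $G_k(a,b)=\mu\sqrt{\omega_a\omega_b}\,S_k(a,b)$ and $G=\sum_kG_k$. Then for any matrices $G_k^0$ with $\sum_k\rank G_k^0\le N$,
\[
\log\det(z+G)\le M\log\Big(z+\frac{t\tr G}M\Big)+Nh(t)+\eta N+\frac1z\sum_k\|G_k-G_k^0\|_1 .
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:matrix}. \end{proof}

The proof removes the blocks in thin strips, in order of increasing $k_1$. The Gram matrix $H$ of a strip has low rank, and $\log(1+x)\le tx+h(t)$ gives
\begin{equation}\label{eq:tangent}
\log\det(B+H)\le\log\det B+t\tr(B^{-1}H)+h(t)\rank H\qquad(B\succ0,\ H\succeq0).
\end{equation}
If $B$ is fixed by $E_r$, we may replace $H$ by $E_rH$ in the trace. If $E_rH$ is also small, the right-hand side is close to $\log\det(B+tE_rH)+h(t)\rank H$. Each strip is thus multiplied by $t$, at a cost of $h(t)$ per column.

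Clusters of nodes obstruct both steps. They make $E_rH$ large, and they prevent the part of $B$ that comes from earlier strips from being fixed by $E_r$. We show that heavy clustering produces a matrix of small nuclear norm, which can be discarded. The remaining clustering is negligible over some long range of scales, and we choose the strip width in that range.

\appendix

\section{Proof of Lemma \ref{lem:cells}}\label{app:cells}

We use two classical facts about the densities $\rho_i$. By Rakhmanov's theorem \cite{Rakhmanov}, the recurrence coefficients of $\varphi^i_m$ converge to those of the Chebyshev polynomials. Consequently, for every polynomial $q$,
\begin{equation}\label{eq:rakh}
\lim_{m\to\infty}\int_{-1}^1 q\,(\varphi_m^i)^2\rho_i\,dx=\int_{-1}^1\frac{q(x)\,dx}{\pi\sqrt{1-x^2}} .
\end{equation}
Also, uniformly on compact subsets of $(-1,1)$,
\begin{equation}\label{eq:chr}
\frac1m\sum_{j<m}\varphi^i_j(x)^2\longrightarrow g_i(x):=\frac1{\pi\rho_i(x)\sqrt{1-x^2}} ;
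\end{equation}
see \cite{MNT} and \cite[Theorem 2.1]{Lubinsky}. The regularity assumed there holds because $\rho_i>0$ almost everywhere.

Fix $0<\theta<1/2$ and put $\Gamma_\theta=[-1+\theta,1-\theta]^d$.

\subsection*{Nodes outside $\Gamma_\theta$}
Fix $i$ and a set $\mathcal R$ of rows with $|y_a^i|>1-\theta$. There is a polynomial $q$ with $q(x)\ge1$ for all real $|x|\ge1-\theta$ and $\int_{-1}^1 q^2(1-x^2)^{-1/2}dx\le C\sqrt\theta$. For example, take $q=q_0^2+x^{2m}$, where $q_0$ comes from the Weierstrass theorem and $m$ is large.

Let $\Lambda^-=\{\alpha\in\Lambda:\alpha+(\deg q)\mathbf e_i\in\Lambda\}$. Only $o(N)$ indices in $\Lambda$ have $\alpha_i=0$. Since $\Lambda$ is downward closed, $\#(\Lambda\setminus\Lambda^-)=o(N)$, and only $o(N)$ indices have $\alpha_i$ below any fixed bound. Let $T$ be the matrix of multiplication by $q(y^i)$, from the span of $\{\psi_\alpha\}_{\alpha\in\Lambda^-}$ into $P$. By \eqref{eq:rakh}, $\|T\|_F^2\le(C\sqrt\theta+o(1))N$. The submatrices of $V$ satisfy
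\[
V_{\mathcal R,\Lambda^-}=\diag\big(1/q(y_a^i)\big)\,V_{\mathcal R,\Lambda}\,T ,
\]
so $\|V_{\mathcal R,\Lambda^-}\|_1\le\|V\|_F\|T\|_F$. The remaining $o(N)$ columns have nuclear norm $o(N)$.

Setting to zero all rows with $y_a\notin\Gamma_\theta$ therefore changes $V$ by at most $(C\theta^{1/4}+o(1))N$ in nuclear norm. We give these nodes weight zero and move them to the origin. From now on all nodes lie in $\Gamma_\theta$, and constants may depend on $\theta$ and $L$.

\subsection*{Statements (1) and (2)}
Write $\nu=\alpha+\one$ and $g(y)=\prod_ig_i(y^i)$. In $\Lambda(k)$ the last index $\nu_d$ runs from $1$ to $n/(\nu_1\cdots\nu_{d-1})$, and
\begin{equation}\label{eq:last}
n^{(k_d-d+1)/L}<\frac n{\nu_1\cdots\nu_{d-1}}\le n^{k_d/L}.
\end{equation}
The left-hand side tends to infinity because $k_d\ge d$. Apply \eqref{eq:chr} in the last variable, and then \eqref{eq:chr} with summation by parts in the others. Uniformly on $\Gamma_\theta$ this gives
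\begin{equation}\label{eq:blockmass}
\begin{aligned}
\sum_{\alpha\in\Lambda(k)}\psi_\alpha(y)^2&=(1+o(1))\,n\,g_d(y^d)\prod_{i<d}\sum_{\nu_i}\frac{\varphi^i_{\nu_i-1}(y^i)^2}{\nu_i}\\
&=(1+o(1))(d-1)!\,\mu N g(y).
\end{aligned}
\end{equation}
So (1) holds with
\[
\omega_a=(d-1)!\,Nw_ag(y_a),\qquad v_{k,a}=\frac{(\psi_\alpha(y_a))_{\alpha\in\Lambda(k)}}{\sqrt{(d-1)!\,\mu Ng(y_a)}} .
\]

Let $\delta_r=2^{\lfloor(d-r)(\log_2n)/L\rfloor}$. The $r$th partition in direction $i$ groups the nodes according to the interval $s+\delta_r[j,j+1)$, $j\in\Z$, that contains $y_a^i$. The shift $s\in[0,1]$ is chosen below. These partitions are nested.

By \eqref{eq:chr}, a polynomial of degree less than $m$ with unit norm in $L^2_{\rho_i}$ is $O(\sqrt m)$ for $|x|\le1-\theta/2$. Bernstein's inequality then gives $\sum_{j<m}(\varphi_j^i)'(x)^2\le Cm^3$ for $|x|\le1-\theta$. Repeating the summation in \eqref{eq:blockmass} and using \eqref{eq:last}, we find
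\[
\sum_{\alpha\in\Lambda(k)}|\partial_i\psi_\alpha(y)|^2\le Cn^{2(k_i+1)/L}N\qquad(y\in\Gamma_\theta,\ 1\le i\le d).
\]
If $a\sim_{k^+}b$, then $|y_a^i-y_b^i|\le n^{-(k_i+2)/L}$ for all $i$. Since $\Gamma_\theta$ is convex and $g$ is positive and uniformly continuous on it, (2) follows.

\subsection*{Statement (3)}
Call a node \emph{marginal} if, for some $i\le d$ and $d\le r\le L$, its $i$th coordinate is within $\delta_r/\sqrt{\log n}$ of $s+\delta_r\Z$. For uniformly random $s$, this has probability $O(1/\sqrt{\log n})$. Fix $s$ so that the marginal rows have total squared norm $o(N)$.

Fix $k\in\cK$. Let $\sigma_i:\R\to\{\pm1\}$ be constant on the intervals of length $\delta_{k_i}$ of our grid. Let $q_i(\cos\vartheta)$ be the Fej\'er mean of order $m_i=\lceil(\log n)/\delta_{k_i}\rceil$ of the function $\sigma_i(\cos\vartheta)$. Then $q_i$ is a polynomial of degree at most $m_i$, and $|q_i|\le1$ on $[-1,1]$. The Fej\'er kernel has mass $O(1/(m_iu))$ outside $[-u,u]$, and cosine is $1$-Lipschitz. Hence $|q_i-\sigma_i|\le C/\sqrt{\log n}$ at the coordinates of nodes that are not marginal.

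Let $D_q$ and $D_\sigma$ be the diagonal matrices of the values of $q=\prod_iq_i(y^i)$ and $\sigma=\prod_i\sigma_i(y^i)$ at the nodes. Uniformly in the signs,
\begin{equation}\label{eq:signs}
\|(D_q-D_\sigma)V_k^\circ\|_F=o(\sqrt N).
\end{equation}
We have $m_i\le3(\log n)n^{(k_i-d)/L}$ for large $n$. By the three-term recurrence and \eqref{eq:last}, each $q\psi_\alpha$ with $\alpha\in\Lambda(k)$ is a combination of basis functions whose shifted indices satisfy
\[
\tfrac12n^{k_i/L}\le\nu_i<2n^{(k_i+1)/L}\quad(i<d),\qquad \nu_1\cdots\nu_d\le\big(1+Cn^{-1/L}\log n\big)n .
\]
Let $\widetilde V$ be the design matrix for this larger index set. Formula \eqref{eq:blockmass} holds for this set too, so $\|\widetilde V\|_F^2=\|V_k^\circ\|_F^2+o(N)$. Multiplication by $q$ is a contraction in $L^2_\rho$, so $D_qV_k^\circ=\widetilde VT$ with $\|T\|\le1$. With $X=V_k^\circ V_k^{\circ T}$, it follows that
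\[
X\preceq\widetilde V\widetilde V^T,\qquad D_qXD_q\preceq\widetilde V\widetilde V^T .
\]
By \eqref{eq:signs}, both differences have trace $o(N)$, hence nuclear norm $o(N)$. Using \eqref{eq:signs} once more, we get $\|D_\sigma XD_\sigma-X\|_1=o(N)$. The average of $D_\sigma XD_\sigma$ over independent uniform signs is $\cE_kX$, which proves (3).

For each fixed $\theta$ all these estimates are uniform in the design. Letting $\theta=\theta_n\to0$ slowly enough completes the proof. \qed

\section{Proof of Proposition \ref{prop:matrix}}\label{app:matrix}

Constants $C$ in this appendix depend only on $d$, $\beta$ and $z$. Let $\eps=2^{-I_0}$ be small. We prove the inequality with $C\eps^{1/6}$ in place of $\eta$, for $L$ large in terms of $d$, $\beta$ and $\eps$.

The function $x\mapsto\log(z+x^2)$ is $z^{-1/2}$-Lipschitz. By Mirsky's inequality for singular values,
\begin{equation}\label{eq:lip}
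|\log\det(z+YY^T)-\log\det(z+Y'Y'^T)|\le z^{-1/2}\|Y-Y'\|_1 .
\end{equation}
Put $Y_k=\sqrt\mu\,\diag(\sqrt{\omega_a})S_k^{1/2}$, and let $Y$ consist of these matrices side by side. Then $G=YY^T$ and $\tr G\le\beta N$. If $a\sim_{k^+}b$, rows $a$ and $b$ of $S_k^{1/2}$ are unit vectors with inner product $1$, so they coincide. Each column of $Y_k$ therefore has the form $(\sqrt{\omega_a}f(a))_a$, with $f$ constant on $k^+$-cells.

We identify $\cH$ with $\Z^{d-1}$ through the first $d-1$ coordinates, and measure distances there in the maximum norm. A \emph{cube of generation $j$} is a dyadic subcube $W$ of $[0,L)^{d-1}$ with side $s_j=2^{-j}L$. Its normalized volume is $|W|=2^{-j(d-1)}$. Let $W_j(k)$ be the cube of generation $j$ containing $k$. For $W$ of generation $j$ define
\[
\pi(W)_i=\max_{k\in W}k_i+2s_j\quad(1\le i\le d),\qquad \tau_a(W)=\sum_{b\,\sim_{\pi(W)}\,a}\omega_b .
\]
Clustering near node $a$, as seen by block $k$, is measured by
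\[
\gamma_j(a,k)=\sum_{i=0}^j|W_i(k)|\,\tau_a(W_i(k)).
\]
This is nondecreasing in $j$. As a function of $k$ it is constant on cubes of generation $j$.

\subsection{Removing heavy clustering}

\begin{lemma}\label{lem:absorb}
Suppose that $s_I\ge d+2$. There are diagonal matrices $\chi_k$, $k\in\cK$, with entries in $[0,1]$, such that $\chi_k(a)=1$ whenever $\gamma_I(a,k)\ge1/\eps$, and
\[
\|(\chi_kY_k)_{k\in\cK}\|_1\le C\eps^{1/6}N .
\]
\end{lemma}

\begin{proof}
Let $J(p)\succeq0$ have entries $\sqrt{\omega_a\omega_b}$ if $a\sim_pb$, and $0$ otherwise. Put
\[
X=\eps^{1/3}\mu\sum_{k'\in\cH,\ \max_i|k_i'|\le3dL}J(k'),\qquad\text{so that}\quad \tr X\le C\eps^{1/3}N .
\]
Fix $k\in\cK$ and put $r=k_1^+$. For $0\le j\le I$, choose a uniformly random integer vector $(\zeta^j_2,\dots,\zeta^j_d)\in[s_j,2s_j)^{d-1}$, and let $p^j=(r,k_2+\zeta_2^j,\dots,k_d+\zeta_d^j)$. Then
\[
k^+\le p^I\le\dots\le p^0,\qquad p^j\le\pi(W_j(k)).
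\]
The point $k'\in\cH$ that has the same last $d-1$ coordinates as $p^j$ occurs in the sum defining $X$. It has $k'_1<r$, so $E_rJ(k')=J(p^j)$. The ranges of the vectors $\zeta^j$ are disjoint, and $2^{-j(d-1)}s_j^{1-d}=\mu$. Hence
\begin{equation}\label{eq:auxdom}
\mathbb E\sum_{j=0}^I2^{-j(d-1)}J(p^j)\preceq\eps^{-1/3}E_rX .
\end{equation}

Let $\omega^j(a)$ be the $\omega$-mass of the $p^j$-cell of $a$. Define
\[
u_j(a)=\min\Big(1,\ \eps\sum_{i=j}^I2^{-i(d-1)}\omega^i(a)\Big),\qquad u_{I+1}=0,\qquad \xi_j=u_j-u_{j+1}.
\]
The function $\xi_j$ is constant on $p^j$-cells, and $0\le\xi_j\le\eps2^{-j(d-1)}\omega^j$. Put $\chi_k(a)=\mathbb Eu_0(a)$. Since $\omega^j(a)\ge\tau_a(W_j(k))$, we have $\chi_k(a)=1$ when $\gamma_I(a,k)\ge1/\eps$.

Let $v=\sqrt\omega f$ with $f$ constant on $k^+$-cells, and let $x\in\R^M$. Summing over the $p^j$-cells $\cC$, we have
\[
\langle x,u_0v\rangle=\sum_j\sum_{\cC}\xi_j(\cC)f(\cC)\,\langle x,\sqrt\omega\,1_{\cC}\rangle
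\]
and
\[
\sum_j\sum_{\cC}2^{j(d-1)}\xi_j(\cC)^2f(\cC)^2\le\eps\sum_j\sum_a\xi_j(a)v_a^2\le\eps\|v\|^2 .
\]
The Cauchy--Schwarz inequality, Jensen's inequality and \eqref{eq:auxdom} give $\langle x,\chi_kv\rangle^2\le\eps^{2/3}\|v\|^2\,x^T(E_rX)x$. Taking $x=(1+E_rX)^{-1}\chi_kv$ yields
\[
(\chi_kv)^T(1+E_rX)^{-1}(\chi_kv)\le\eps^{2/3}\|v\|^2 .
\]
The matrix $E_rG_k$ is a sum of terms $vv^T$ of this kind: restrict each column of $Y_k$ to each part of the $r$th partition in direction $1$. Therefore $G_k'=\chi_kG_k\chi_k$ satisfies
\begin{equation}\label{eq:cheap}
\tr\big((1+E_rX)^{-1}E_rG'_k\big)\le\eps^{2/3}\tr G_k,\qquad r=k_1^+ .
\end{equation}

Now let
\[
\Xi_r=\log\det\Big(1+E_r\Big(X+\eps^{-1/3}\sum_{k_1^+>r}G'_k\Big)\Big).
\]
To pass from $\Xi_{r-1}$ to $\Xi_r$, first apply $E_r$, which does not decrease the determinant. Then remove the terms with $k_1^+=r$, using \eqref{eq:tangent} with $t=1$ and \eqref{eq:cheap}. This gives $\Xi_{r-1}\le\Xi_r+\eps^{1/3}\sum_{k_1^+=r}\tr G_k$. For large $r$ we have $\Xi_r\le\tr X$. Consequently
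\[
\log\det\Big(1+\eps^{-1/3}\sum_kG'_k\Big)\le\Xi_0\le C\eps^{1/3}N .
\]
So $(\chi_kY_k)_k$ has at most $C\eps^{1/3}N$ singular values larger than $\eps^{1/6}$. Their sum is at most $(C\eps^{1/3}N\tr G)^{1/2}$. The other singular values sum to at most $M\eps^{1/6}$.
\end{proof}

\subsection{Choosing the scales}
For an integer $I\ge0$ define
\[
\begin{gathered}
C_0=d^2(d+1),\qquad I_1=I+I_0,\qquad R=2^{2I_1(d-1)},\\
I_*=R^4/\eps,\qquad I'=2I_*+I_0+C_0 .
\end{gathered}
\]
The numbers
\[
\Psi_j=\mu\sum_a\omega_a\sum_{k\in[0,L)^{d-1}}\min\big(\gamma_j(a,k),\,1+1/\eps\big)
\]
are nondecreasing and lie in $[0,2\beta N/\eps]$. Starting at $0$ and iterating $I\mapsto I'$ at most $\lceil2\beta\eps^{-3}\rceil$ times, we find $I$ with
\begin{equation}\label{eq:increment}
\Psi_{I'}-\Psi_I\le\eps^2N .
\end{equation}
All generations that occur in this search are bounded in terms of $d$, $\beta$ and $\eps$. We take $L$ so large that their cubes have side at least $d+2$. We fix this $I$ and apply Lemma \ref{lem:absorb} to it.

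Consider a cube of generation $j\in(I,I']$ on which $\gamma_I(a,\cdot)<1/\eps$. Call it \emph{light} for $a$ if $\gamma_j(a,\cdot)-\gamma_I(a,\cdot)\le\eps$ on it, and \emph{heavy} for $a$ otherwise. Maximal heavy cubes are disjoint, so \eqref{eq:increment} gives
\begin{equation}\label{eq:heavy}
\sum_a\omega_a\sum_{W\text{ maximal heavy for }a}|W|\le\eps N .
\end{equation}
For each $k$, the sum of $|W|\tau_a(W)$ over the light cubes containing $k$ is at most $\eps$. Averaging over $k$ gives
\begin{equation}\label{eq:light}
\sum_{W\text{ light for }a}|W|^2\tau_a(W)\le\eps .
\end{equation}

For $I<j\le I'$ let $\eta_j$ be the sum of $\omega_a|W|^2\tau_a(W)$ over all $a$ and all cubes $W$ of generation $j$ that are light for $a$. Then $\sum_j\eta_j\le\beta\eps N$. There is an integer $I_2\in(I_*,2I_*]$ such that
\begin{equation}\label{eq:I2}
\sum_{I<j\le I_2+I_0+C_0}\eta_j\min(1,2^{j-I_2})\le\frac{CN}{I_*}.
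\end{equation}
Indeed, the sum of the left-hand side over all these $I_2$ is at most $(I_0+C_0+2)\beta\eps N\le CN$.

Put $\varrho_\ell=\ell s_{I_2}$ and divide $\cK$ into the \emph{strips}
\[
\cS_\ell=\{k\in\cK:\ \varrho_{\ell-1}\le k_1<\varrho_\ell\},\qquad 1\le\ell\le2^{I_2}.
\]
For $k\in\cS_\ell$, we say that $(a,k)$ is \emph{retained} if
\begin{enumerate}
\item[(a)] $\gamma_I(a,k)<1/\eps$;
\item[(b)] the distance from $k$ to $\cH\setminus W_I(k)$ exceeds $C_0s_{I_1}=C_0\eps s_I$;
\item[(c)] the distance from $k$ to each maximal heavy cube for $a$ exceeds $C_0$ times the side of that cube;
\item[(d)] $\varrho_\ell-k_1>\eps s_{I_2}$.
\end{enumerate}
Let $m_k$ be the diagonal matrix with entry $1-\chi_k(a)$ if $(a,k)$ is retained, and $0$ otherwise. Put
\[
H_\ell=\sum_{k\in\cS_\ell}m_kG_km_k .
\]
If (a) fails, then $1-\chi_k(a)=0$. The pairs $(a,k)$ for which (b), (c) or (d) fails have total mass $\sum\mu\omega_a\le C\eps N$, where for (c) we use \eqref{eq:heavy}. Thus $((1-\chi_k-m_k)Y_k)_k$ has squared Frobenius norm at most $C\eps N$. It has $M$ rows, so its nuclear norm is at most $C\sqrt\eps N$. Lemma \ref{lem:absorb} and \eqref{eq:lip} give
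\begin{equation}\label{eq:masked}
\log\det(z+G)\le\log\det\Big(z+\sum_\ell H_\ell\Big)+C\eps^{1/6}N .
\end{equation}

\subsection{Counting close pairs}
For nodes $a,b$ let
\[
\Delta_{ab}=\{k\in\cK:\ k\le p(a,b),\ (a,k)\text{ and }(b,k)\text{ are retained}\}.
\]
Since $S_k\succeq0$ has unit diagonal,
\begin{equation}\label{eq:entry}
|H_\ell(a,b)|\le\sqrt{\omega_a\omega_b}\ \mu\,\#(\Delta_{ab}\cap\cS_\ell).
\end{equation}
Call $(a,b)$ \emph{active} if $\Delta_{ab}\ne\emptyset$. Its \emph{excess} is then $\ex(a,b)=\sum_ip_i(a,b)-L\in[0,\infty]$. We allow $a=b$.

\smallskip\noindent\emph{Claim.} If $(a,b)$ is active, $I_1\le j\le I'$ and $\ex(a,b)\ge C_0s_j$, then $a\sim_{\pi(W)}b$ for some cube $W$ of generation $j$ that is light for $a$.

\smallskip
To prove it, take $k\in\Delta_{ab}$ and an index $i$ with $p_i(a,b)-k_i\ge d(d+1)s_j$. The point $k'=k+(d+1)s_j(d\,\mathbf e_i-\one)\in\cH$ is within distance $C_0s_j$ of $k$. By (b) it lies in $W_I(k)$. By (a) and (c), the cube $W=W_j(k')$ is light for $a$. Each of the $d$ coordinates varies by at most $(d-1)s_j$ on $W$. Hence
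\[
\pi(W)\le k'+(d+1)s_j\one=k+d(d+1)s_j\mathbf e_i\le p(a,b),
\]
which proves the claim.

Call an active pair \emph{long} if $\ex(a,b)\ge C_0s_{I_1}$, and \emph{medium} if $\eps s_{I_2}<\ex(a,b)<C_0s_{I_1}$. The claim with $j=I_1$ and \eqref{eq:light} give, for each $a$,
\begin{equation}\label{eq:long}
\sum_{b:\ (a,b)\text{ long}}\omega_b\le R .
\end{equation}
The generation of a medium pair is the $j$ with $C_0s_j\le\ex(a,b)<2C_0s_j$. It satisfies $I_1<j\le I_2+I_0+C_0\le I'$. By the claim,
\begin{equation}\label{eq:medium}
\sum_{(a,b)\text{ medium of generation }j}\omega_a\omega_b\,2^{-2j(d-1)}\le\eta_j .
\end{equation}
On $\Delta_{ab}$ each coordinate takes at most $\ex(a,b)+1$ values. For a medium pair of generation $j$ we therefore have
\begin{equation}\label{eq:size}
\mu\,\#\Delta_{ab}\le C2^{-j(d-1)},\qquad \mu\,\#(\Delta_{ab}\cap\cS_\ell)\le C2^{-j(d-1)}\min(1,2^{j-I_2}).
\end{equation}
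For any pair, these two quantities are at most $1$ and $2^{-I_2}$, respectively.

Define $Z_0=0$ and
\[
U_\ell=E_{\varrho_\ell}H_\ell,\qquad Z_\ell=E_{\varrho_\ell}(H_1+\dots+H_\ell),\qquad X_\ell=t\,(Z_{\ell-1}-E_{\varrho_\ell}Z_{\ell-1}).
\]
If $k\in\Delta_{ab}\cap\cS_\ell$ and $p_1(a,b)\ge\varrho_\ell$, then $\ex(a,b)\ge p_1(a,b)-k_1>\eps s_{I_2}$ by (d). So all these matrices are supported on long and medium pairs. From \eqref{eq:I2} and \eqref{eq:entry}--\eqref{eq:size},
\begin{equation}\label{eq:U}
\sum_\ell\|U_\ell\|_F^2\le\beta R2^{-I_2}N+\frac{CN}{I_*}\le\frac{C\eps N}{R^4}.
\end{equation}

The entry $X_\ell(a,b)$ vanishes unless $\varrho_{\ell-1}\le p_1(a,b)<\varrho_\ell$, so each pair contributes for at most one $\ell$. Its modulus is at most $\sqrt{\omega_a\omega_b}\,\mu\#\Delta_{ab}$. Split $X_\ell=X_\ell^{\rm lo}+X_\ell^{\rm me}$ into the symmetric matrices supported on long and on medium pairs. By \eqref{eq:medium} and \eqref{eq:size},
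\begin{equation}\label{eq:Xmed}
\sum_\ell\|X_\ell^{\rm me}\|_F^2\le C\sum_j\eta_j\le C\eps N .
\end{equation}
Let $D_\ell$ be the diagonal matrix whose $a$th entry is the sum of $\omega_b$ over the long pairs $(a,b)$ with $\varrho_{\ell-1}\le p_1(a,b)<\varrho_\ell$. Then $\sum_\ell D_\ell\preceq R$ by \eqref{eq:long}. Cauchy--Schwarz gives $|u^TX_\ell^{\rm lo}v|^2\le(u^TD_\ell u)(v^TD_\ell v)$ for all $u,v$. Hence
\begin{equation}\label{eq:Xlong}
-X_\ell^{\rm lo}\preceq D_\ell,\qquad (X_\ell^{\rm lo})^2\preceq RD_\ell,\qquad \sum_\ell\|D_\ell\|_F^2\le MR^2 .
\end{equation}

\subsection{Removing the strips}
Let
\[
\Phi_\ell=\log\det\Big(z+tZ_\ell+\sum_{\ell'>\ell}H_{\ell'}\Big).
\]
The number $\Phi_0$ appears on the right of \eqref{eq:masked}. The inequality between the arithmetic and geometric means gives
\begin{equation}\label{eq:end}
\Phi_{2^{I_2}}\le M\log(z+t\tr G/M).
\end{equation}
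Fix $\ell\ge1$ and put
\[
B=z+tE_{\varrho_\ell}Z_{\ell-1}+\sum_{\ell'>\ell}H_{\ell'},\qquad B'=B+X_\ell .
\]
Both matrices are $\succeq z$. Blocks in later strips have $k_1\ge\varrho_\ell$, so $B=E_{\varrho_\ell}B'$. Also
\[
\Phi_{\ell-1}=\log\det(B'+H_\ell),\qquad \Phi_\ell=\log\det(B+tU_\ell).
\]

Put $N_\ell=\sum_{k\in\cS_\ell}\rank G_k^0$ and $\mathrm{err}_\ell=\sum_{k\in\cS_\ell}\|G_k-G_k^0\|_1$. The matrix $H_\ell$ is within $\mathrm{err}_\ell$, in nuclear norm, of a matrix of rank at most $N_\ell$. So its eigenvalues after the $N_\ell$ largest sum to at most $\mathrm{err}_\ell$. Let $\lambda=\eps^{-1/2}$. Form $H'$ from the spectral decomposition of $H_\ell$ by keeping those of the $N_\ell$ largest eigenvalues that are at most $\lambda$. Then $0\preceq H'\preceq H_\ell$, $\|H'\|\le\lambda$ and $\|H'\|_F^2\le\lambda\tr H_\ell$. Since $x^{-1}\log(1+x/z)$ is decreasing,
\[
\Phi_{\ell-1}-\log\det(B'+H')\le\log\det\Big(1+\frac{H_\ell-H'}z\Big)\le\frac{\mathrm{err}_\ell}z+C\eps^{1/4}\tr H_\ell .
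\]
Apply \eqref{eq:tangent} and $\det B'\le\det B$ to obtain
\begin{equation}\label{eq:step1}
\Phi_{\ell-1}\le\log\det B+t\tr(B'^{-1}H')+N_\ell h(t)+\frac{\mathrm{err}_\ell}z+C\eps^{1/4}\tr H_\ell .
\end{equation}

The resolvent identity and \eqref{eq:Xlong} give
\begin{align*}
B'^{-1}&=B^{-1}+B^{-1}\big(-X_\ell+X_\ell B'^{-1}X_\ell\big)B^{-1}\\
&\preceq B^{-1}+B^{-1}\Big(\Big(1+\frac{2R}z\Big)D_\ell-X_\ell^{\rm me}+\frac2z(X_\ell^{\rm me})^2\Big)B^{-1}.
\end{align*}
The matrices $B^{-1}$ and $B^{-1}D_\ell B^{-1}$ are positive semidefinite and fixed by $E_{\varrho_\ell}$. In their traces against $H'$ we may thus first increase $H'$ to $H_\ell$, and then replace $H_\ell$ by $U_\ell$. It follows that
\begin{equation}\label{eq:step2}
\begin{aligned}
\tr(B'^{-1}H')\le{}&\tr(B^{-1}U_\ell)+CR\|D_\ell\|_F\|U_\ell\|_F\\
&+C\|X_\ell^{\rm me}\|_F\sqrt{\lambda\tr H_\ell}+C\lambda\|X_\ell^{\rm me}\|_F^2 .
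\end{aligned}
\end{equation}
Finally, $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives
\begin{equation}\label{eq:step3}
\log\det B+t\tr(B^{-1}U_\ell)\le\Phi_\ell+C\|U_\ell\|_F^2 .
\end{equation}

Combine \eqref{eq:step1}--\eqref{eq:step3} and sum over $\ell$. By Cauchy--Schwarz and \eqref{eq:U}--\eqref{eq:Xlong}, the three error terms in \eqref{eq:step2} sum to at most $C\eps^{1/2}N$, $C\eps^{1/4}N$ and $C\eps^{1/2}N$. Hence
\[
\Phi_0\le\Phi_{2^{I_2}}+Nh(t)+\frac1z\sum_k\|G_k-G_k^0\|_1+C\eps^{1/4}N .
\]
Together with \eqref{eq:masked} and \eqref{eq:end}, this proves the proposition. \qed

\section{Proofs of Theorems \ref{thm:greedy}, \ref{thm:main}, \ref{thm:eff} and Corollary \ref{cor:cheb}}\label{app:det}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to treat an arbitrary sequence of designs. Fix $\eta>0$ and a large $L$, and apply Lemma \ref{lem:cells}. By \eqref{eq:count}, at most $(C/L+o(1))N$ columns lie outside the blocks. Their nuclear norm is at most $(CL^{-1/2}+o(1))N$. With $G_k^0=V_k^\circ V_k^{\circ T}$, inequality \eqref{eq:lip} gives
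\[
\log\det(z+VV^T)\le\log\det\Big(z+\sum_kG_k^0\Big)+(CL^{-1/2}+o(1))N .
\]

For each $k$, choose a representative in each $k^+$-cell. Let $\hat v_{k,a}=v_{k,b}/\|v_{k,b}\|$, where $b$ represents the cell of $a$. Let $S_k$ be the result of applying $\cE_k$ to the Gram matrix of the vectors $\hat v_{k,a}$. Then $S_k$ satisfies the hypotheses of Proposition \ref{prop:matrix}.

Statement (1) of the lemma gives $\tr G\le(1+o(1))\|V\|_F^2$. By \eqref{eq:count}, $\sum_a\omega_a\le CN$ with $C$ independent of $L$. Statements (1)--(3) give $\|G_k-G_k^0\|_1=o(N)$. In particular, replacing $\sum_kG_k^0$ by $G$ changes the logarithmic determinant by $o(N)$. Since $\sum_k\rank G_k^0\le N$, the proposition, with a larger $\beta$, yields \eqref{eq:main} with error $(\eta+CL^{-1/2}+o(1))N$. Now let $L\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Scale the weights so that $\|V\|_F^2=N$. We have
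\[
\det(V^TV)\le\det(z+V^TV)=z^{N-M}\det(z+VV^T).
\]
Theorem \ref{thm:main} therefore gives
\[
\limsup_n\ \sup_V\ \log\operatorname{eff}(V)\le\beta\log(z+t/\beta)-(\beta-1)\log z+h(t).
\]
For $\beta>1$ take $z=t(1-1/\beta)$. The right-hand side becomes $t-1-(\beta-1)\log(1-1/\beta)$. For $\beta=1$ let $z\to0$, which gives $t-1$. Letting $t\to0$ proves the upper bound.

The lower bound is the usual averaging argument; compare \cite{Nikolov,SX}. Draw the nodes independently from the density $K_\Lambda\rho/N$, and take $w_a=N/(MK_\Lambda(y_a))$. Then $\|V\|_F^2=N$. The Cauchy--Binet formula and orthonormality give
\[
\mathbb E\det(V^TV)=\binom MN\frac{N!}{M^N}=\prod_{j=0}^{N-1}\Big(1-\frac jM\Big).
\]
Some realization is at least this large. The $N$th root of the product tends to the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
The matrix $V(A_N,Q)$ has squared Frobenius norm $N$. The upper bound is thus the case $M=N$ of Theorem \ref{thm:eff}.

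Write $\boldsymbol\psi=(\psi_\alpha)_{\alpha\in\Lambda}$, and let $\Pi_j$ be the projection onto the orthogonal complement of the first $j$ greedy rows. Orthonormality gives
\begin{equation}\label{eq:average}
\int_\Gamma\|\Pi_j\boldsymbol\psi\|^2\rho\,dy=\tr\Pi_j\ge N-j,\qquad\int_\Gamma\|\boldsymbol\psi\|^2\rho\,dy=N .
\end{equation}
So $r_{j+1}^2=\max_\Gamma\|\Pi_j\boldsymbol\psi\|^2/\|\boldsymbol\psi\|^2\ge1-j/N$, and the squared greedy determinant is
\[
\prod_jr_j^2\ge N!/N^N=e^{-N+o(N)}.
\]
If a candidate set supports a design with condition number $\kappa$, replace the integrals by its weighted sums. This gives $r_{j+1}^2\ge\kappa^{-2}(1-j/N)$, which justifies the remark after the theorem.

Put $x_j=r_j^2-(1-(j-1)/N)\ge0$. Since $\log(u/v)\ge u-v$ for $0<v\le u\le1$, the upper bound on the determinant implies $\sum_jx_j=o(N)$. Suppose that $x_j\ge\eps$. Then $j-1\ge\eps N$, because $r_j\le1$. The pivots are nonincreasing, so $x_i\ge\eps/2$ for $j-\eps N/2\le i\le j$. This gives $\sum_ix_i\ge\eps^2N/4$, which is impossible for large $n$.
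\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cheb}]
Here $g=1$ and $\psi_\alpha^2\le2^d$ on $\Gamma$. By \eqref{eq:count} and \eqref{eq:blockmass}, with $L$ arbitrarily large, $K_\Lambda=(1+o(1))N$ uniformly on each $\Gamma_\theta$.

Let $V=N^{-1/2}V(A_N,P)$, so that $\|V\|_F^2\le2^dN$. As in Appendix \ref{app:cells}, set to zero the rows with nodes outside $\Gamma_{\theta_n}$, where $\theta_n\to0$ slowly. This changes $V$ by $o(N)$ in nuclear norm and leaves squared Frobenius norm at most $(1+o(1))N$. By \eqref{eq:lip} and Theorem \ref{thm:main},
\[
\log\det(VV^T)\le\log\det(z+VV^T)\le N\log(z+t)+Nh(t)+o(N).
\]
Letting $z\to0$ and then $t\to0$ gives $|\det V(A_N,P)|^2\le N^Ne^{-N+o(N)}=N!\,e^{o(N)}$.

For the unweighted greedy algorithm, the first squared pivot is at least $1$. By \eqref{eq:average}, the $(j+1)$st is at least $N-j$ for $j\ge1$. Their product is at least $(N-1)!$.
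\end{proof}

\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}

We begin with the last assertion. The logarithms of the eigenvalues of $V^TV$ lie in an interval of length $2\log\kappa(V)$. Hoeffding's lemma gives $-\log\operatorname{eff}(V)\le\frac12(\log\kappa(V))^2$. By Theorem \ref{thm:eff}, the left-hand side is asymptotically at least $-\int_0^1\log(1-u/\beta)\,du\ge1/(2\beta)$. This proves the bound $e^{1/\sqrt\beta}$.

For the first assertion, note that $\kappa_n\ge1$ is nonincreasing in its argument. We may therefore assume that $\eps\le1/(32d)$ is a power of $2$. Suppose that, along a subsequence, there are designs with $M=\lceil(1+\eps)N\rceil$ whose singular values lie in $[1,\kappa]$. We prove that $\kappa^4\ge c\log(1/\eps)$. Constants $c,C>0$ depend only on $d$. We take $L$ large in terms of $d$, $\eps$ and $\kappa$, and then $n$ large.

Apply Lemma \ref{lem:cells}. For $\cS\subset\cK$ put
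\[
\begin{gathered}
G(\cS)=\sum_{k\in\cS}V_kV_k^T,\qquad\widehat G(\cS)=\sum_{k\in\cS}\cE_k(V_k^\circ V_k^{\circ T}),\\
u_\cS(a,b)=\mu\,\#\{k\in\cS:k\le p(a,b)\}.
\end{gathered}
\]
The two matrices have operator norms bounded independently of $n$, and they differ by $o(N)$ in nuclear norm. Hence
\begin{equation}\label{eq:close}
\|G(\cS)-\widehat G(\cS)\|_F=o(\sqrt N).
\end{equation}
At most $CL^{d-2}$ blocks satisfy $k\le p(a,b)$ but not $k^+\le p(a,b)$. Statements (1) and (2) of the lemma thus give
\begin{equation}\label{eq:positive}
\big|\widehat G(\cS)(a,b)-\sqrt{\omega_a\omega_b}\,u_\cS(a,b)\big|\le\frac CL\sqrt{\omega_a\omega_b}.
\end{equation}

Define
\[
\cK_0=\{k\in\cK:\ k_1<\eps L,\ k_i\ge L/(2d)\text{ for }i\ge2\},\qquad\cK_{\ge\lambda}=\{k\in\cK:k_1\ge\lambda L\}.
\]
By \eqref{eq:count}, the blocks in $\cK_0$ contain between $c\eps N$ and $C\eps N$ columns. Put $H=\widehat G(\cK_0)$, $u=u_{\cK_0}$ and $v=u_{\cK_{\ge2\eps}}$. Call a pair \emph{linked} if $u(a,b)>0$ and $p_1(a,b)\ge2\eps L$.

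\subsection*{An upper bound on the overlap}
Let $(a,b)$ be linked, and take $k\in\cK_0$ with $k\le p(a,b)$. All integer points
\[
k+(\zeta_2+\dots+\zeta_d,-\zeta_2,\dots,-\zeta_d),\qquad0\le\zeta_i\le\eps L/d,
\]
lie in $\cK$ and below $p(a,b)$. So $u_\cK(a,b)\ge(\eps/d)^{d-1}$. We also have $\|\widehat G(\cK)\|_F^2\le\kappa^4N+o(N)$ by \eqref{eq:close}. Therefore \eqref{eq:positive} gives
\[
\sum_{\text{linked}}\omega_a\omega_b\le C\eps^{2-2d}\kappa^4N .
\]
This bound does not depend on $L$. In a sum over linked pairs of products of two entries, we may thus replace the entries by their main terms in \eqref{eq:positive}. The error is an arbitrarily small multiple of $N$ when $L$ is large.

Only linked pairs contribute to $\tr(H\widehat G(\cK_{\ge2\eps}))$. By \eqref{eq:close}, this trace equals $\tr(G(\cK_0)G(\cK_{\ge2\eps}))+o(N)$, which is at most $C\kappa^4\eps N$. Hence
\begin{equation}\label{eq:upper}
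\sum_{\text{linked}}\omega_a\omega_b\,u(a,b)v(a,b)\le C\kappa^4\eps N .
\end{equation}

\subsection*{A contribution from every scale}
Let $\lambda\in[4\eps,1/(4d)]$ be a power of $2$. The nonzero eigenvalues of $G(\cK_{\ge\lambda})$ are at least $1$. By \eqref{eq:count}, its kernel has dimension at most $C\lambda N$. The projection onto this kernel is $\Pi=f(G(\cK_{\ge\lambda}))$, where $f(x)=\max(1-x,0)$. Every column of $V$ has distance at least $1$ from the span of the other columns. Thus $\tr(\Pi\,G(\cK_0))\ge c\eps N$.

The matrix $\widehat\Pi=f(\widehat G(\cK_{\ge\lambda}))$ is fixed by $E_{\lambda L}$. A $1$-Lipschitz function acts as a $1$-Lipschitz map on symmetric matrices in the Frobenius norm, so $\|\Pi-\widehat\Pi\|_F=o(\sqrt N)$. Consequently
\[
c\eps N\le\tr(\widehat\Pi H)=\tr(\widehat\Pi\,E_{\lambda L}H)\le C\sqrt{\lambda N}\,\|E_{\lambda L}H\|_F .
\]
The matrix $E_{\lambda L}H$ is supported on linked pairs. We conclude that
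\begin{equation}\label{eq:lower}
\sum_{\text{linked},\ p_1(a,b)\ge\lambda L}\omega_a\omega_b\,u(a,b)^2\ge\frac{c\eps^2N}\lambda .
\end{equation}

\subsection*{Summing the scales}
Suppose that $(a,b)$ is linked and $p_1(a,b)\ge\lambda L$. Some slice $k_1=j$ contains at least $u(a,b)/(\mu\eps L)$ of the blocks counted by $u(a,b)$. Translate these blocks by $m(\mathbf e_1-\mathbf e_2)$, for all integers $m$ with $2\eps L\le j+m\le\lambda L$. There are at least $\lambda L/2$ such $m$, and $0\le m\le L/(4d)$. The translates are distinct, lie in $\cK_{\ge2\eps}$, and are below $p(a,b)$. Hence $v(a,b)\ge\lambda u(a,b)/(2\eps)$.

Use this for the largest admissible $\lambda$ and sum the geometric series to get
\[
\sum_{\lambda:\ \lambda L\le p_1(a,b)}\frac\lambda\eps\,u(a,b)^2\le4u(a,b)v(a,b).
\]
Multiply \eqref{eq:lower} by $\lambda/\eps$ and sum over the admissible values of $\lambda$, of which there are at least $c\log(1/\eps)$. Comparison with \eqref{eq:upper} gives $c\eps N\log(1/\eps)\le C\kappa^4\eps N$, as required.

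Finally, a design with $M=(1+o(1))N$ nodes can be padded with zero weights to $\lceil(1+\eps)N\rceil$ nodes, for any fixed $\eps>0$ and large $n$. Letting $\eps\to0$ shows that its condition number tends to infinity. \qed

\end{document}
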